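# The Value of Field Experiments: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that prices by experiment needs to know how many experiments its product range will demand. Li, Rusmevichientong, Simester, Tsitsiklis, and Zoumpoulis gave an answer for linear demand, independent uniform price changes, and sub-Gaussian noise that is independent of prices and across experiments. When each product is subject to a bounded number of bounded price effects, or to a bounded total effect, logarithmically many experiments estimate every elasticity to a fixed accuracy. We give a short, self-contained proof of their main theorem, with a slightly stronger conclusion. Their decomposition of the estimator, and the separate analysis of its parts, are replaced by one line of elementary inequalities. We also derive their lower bound for Gaussian noise and bounded price changes from the Cauchy-Schwarz inequality and one Gaussian integral. That proof uses no information theory and allows adaptively chosen prices.

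## 1 Introduction

A retailer who changes one price may see sales move throughout a category. With $n$ products there are $n^2$ such effects to measure, while an experiment returns only $n$ sales figures. Counting equations suggests that a large category needs a correspondingly large testing program.

Li et al. (2013) showed that this count can be far too pessimistic. In their linear demand model, the firm perturbs all prices at random and correlates each change in sales with each change in price. If the noise is sub-Gaussian and every product responds, by a bounded amount, to at most $k$ prices, then $O(k\log n)$ experiments suffice for a fixed accuracy and confidence. This conclusion and its variants rest on one concentration bound, their Theorem 1.

The obstacle in proving that bound is dependence: the statistic multiplies a demand change by one of the price changes that caused it. The original proof separates that price from the others. It bounds one resulting term by conditioning and integrating, bounds the other by Hoeffding's lemma, and reunites them with a rule for sums of dependent sub-Gaussian variables.

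We show that the dependence need not be analyzed at all. After normalization, multiplying by a price change can only shrink the absolute value of the demand change. This observation is enough to obtain the theorem, including its constant 36. The resulting proof has no decomposition, no conditioning, and no auxiliary lemma. Its tools are Jensen's inequality, the arithmetic-geometric mean inequality, Markov's inequality, and a union bound.

### 1.1 Related Work

The model, the estimator, and the results being reproved are due to Li et al. (2013), published as Li et al. (2015). Theorem numbers and descriptions of their proofs refer to the 2013 manuscript. They present their theory as an adaptation of Wainwright (2009). Yu et al. (2026) obtain a logarithmic number of experiments in a different problem, where assortments rather than prices are varied. We know of no earlier simplification of the proofs of Li et al., but our arguments draw on two established literatures.

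The first concerns sub-Gaussian variables. It is well known that bounded multipliers and centering preserve sub-Gaussianity up to absolute constants (Vershynin 2018, Sections 2.5 and 2.6). Those constants matter here, because the theorem has an explicit one. The closest argument we know is in Kontorovich (2013, proof of Theorem 1), which combines Jensen's inequality with the fact that $\cosh$ increases with absolute value. We use the same two devices, with the arithmetic-geometric mean inequality between them. The resulting inequality may well be folklore. Our contribution is to notice that it does the work of the original proof with no loss in the constant.

The second concerns alternatives to Fano's inequality. Our Cauchy-Schwarz step is a form of the $\chi^2$ testing bound of Guntuboyina (2011, Example II.5). Venkataramanan and Johnson (2018) develop related bounds for Rényi divergences and apply them to compressed sensing and adaptive sampling. We add a choice of reference distribution that yields precisely the denominator in the lower bound of Li et al., whose family of hard instances we keep.

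### 1.2 Overview

Section 2 sets out the model. Section 3 states the accuracy guarantee, its consequences for structured categories, and the lower bound. Section 4 concludes. Appendix A contains the whole proof of the main theorem. Appendix B proves the lower bound, and Appendix C identifies the best constant in the main theorem. Neither is needed for Appendix A.

## 2 Model

### 2.1 Demand

There are $n$ products. In one experiment, $\mathbf x\in\mathbb R^n$ records the proportional changes in price, and $\Delta\mathbf q\in\mathbb R^n$ records the proportional changes in demand relative to a control group. They are related by

$$\Delta\mathbf q=\mathbf A\mathbf x+\mathbf w,$$

where $\mathbf A=(a_{ij})$ is the unknown matrix of elasticities and $\mathbf w$ is noise. The firm runs $s$ experiments, indexed by $t$. We omit this index when discussing a single experiment.

### 2.2 Noise

**Assumption 1** (Sub-Gaussian noise). *The vectors $\mathbf w(1),\dots,\mathbf w(s)$ are i.i.d. Each coordinate has mean zero, and for some $c\ge0$,*

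$$\mathbb E\,e^{\theta w_i}\le e^{\theta^2c^2/2}\qquad\text{for all }\theta\in\mathbb R\text{ and all }i.$$

Within an experiment, the noise may be dependent across products in any way.

## 3 Estimating the Matrix A

### 3.1 Design and Accuracy Criterion

Fix $\rho\in(0,1)$. The price changes $x_j(t)$ are drawn uniformly from $[-\rho,\rho]$, independently of one another and of the noise, as in Li et al. (2013, Section 3.5 and Appendix C). The estimate of $a_{ij}$ is

$$\hat a_{ij}=\frac{3}{s\rho^2}\sum_{t=1}^s\Delta q_i(t)\,x_j(t).\tag{1}$$

An estimate of $\mathbf A$ is *uniformly $\epsilon$-accurate* if $\max_{i,j}|\hat a_{ij}-a_{ij}|<\epsilon$.

### 3.2 General Matrices

Define

$$v=\max_i\left(\frac13\sum_{\ell=1}^n a_{i\ell}^2+\frac{c^2}{\rho^2}\right).$$

We take $v>0$, since otherwise $\mathbf A$ and the noise both vanish and the estimates are exact.

**Theorem 1** (Accuracy for an arbitrary matrix). *Under Assumption 1 and the design of Section 3.1, the estimator (1) satisfies, for every $\epsilon\ge0$,*

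$$\mathbf P\Big(\max_{i,j}|\hat a_{ij}-a_{ij}|\ge\epsilon\Big)\le2n^2\exp\left\{-\frac{s\epsilon^2}{36\,v}\right\}.\tag{2}$$

The proof is in Appendix A.

Theorem 1 of Li et al. (2013) is the same inequality with the factor $1/3$ deleted from the definition of $v$. Deleting it can only enlarge the right side of (2), so their theorem follows in full.

### 3.3 Structured Matrices

**Motivation:** The number of products affects (2) through the factor $n^2$ and through the squared lengths of the rows of $\mathbf A$. The first costs only a logarithm. Each of the three structures studied by Li et al. is a way of controlling the second.

**Result:** Their Corollaries 1.1 to 1.3 are contained in the following statement.

**Corollary 1.1** (Sufficient number of experiments). *In the setting of Theorem 1, suppose that $\sum_\ell a_{i\ell}^2\le M$ for every $i$. Then (2) holds with $12M+36c^2/\rho^2$ in place of $36v$. For $\epsilon>0$ and $\delta\in(0,1)$, the estimate is therefore uniformly $\epsilon$-accurate with probability at least $1-\delta$ whenever*

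$$s\ge\frac{12M+36c^2/\rho^2}{\epsilon^2}\log\frac{2n^2}{\delta}.$$

This follows by substituting $v\le M/3+c^2/\rho^2$ into (2). With $b,c,\rho,\epsilon,\delta$ fixed, and using $\sum_\ell a_{i\ell}^2\le(\sum_\ell|a_{i\ell}|)^2$ for the last row, we obtain the following rates.

| Structure | Condition on every row | $M$ | Experiments |
|---|---|---|---|
| Bounded pairwise effects | Entries at most $b$ in magnitude | $nb^2$ | $O(n\log n)$ |
| Sparsity | As above, with at most $k$ nonzero entries | $kb^2$ | $O(k\log n)$ |
| Bounded influence | Magnitudes sum to at most $d$ | $d^2$ | $O(d^2\log n)$ |

### 3.4 Lower Bound

We next ask how few experiments any procedure could use. A procedure may randomize, and may choose each price vector after seeing all earlier results. For $1\le k\le n$ and $\lambda>0$, let $\mathcal A_{n,k}(\lambda)$ consist of the $n\times n$ matrices that have exactly $k$ nonzero entries in each row, all of magnitude at least $\lambda$.

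**Theorem 2** (Necessary number of experiments). *Let the noise terms be i.i.d. $\mathcal N(0,c^2)$ across products and experiments, with $c>0$. Let $\epsilon\in(0,\lambda/2)$, $\delta\in(0,1/2)$, and $\tilde\rho\ge1$. Suppose that a procedure runs $s$ experiments with price changes in $[-1,\tilde\rho]$, and that for every $\mathbf A\in\mathcal A_{n,k}(\lambda)$ its estimate is uniformly $\epsilon$-accurate with probability at least $1-\delta$. Then*

$$s\ \ge\ \frac{\log\binom nk+2\log(1-\delta)}{\log(1+k^2\lambda^2\tilde\rho^2/c^2)}\ \ge\ \frac{k\log(n/k)-2}{\log(1+k^2\lambda^2\tilde\rho^2/c^2)}.\tag{3}$$

The proof is in Appendix B.

The last expression is the bound in Theorem 2 of Li et al. (2013). It holds with either natural or binary logarithms.

### 3.5 Discussion

The short proof shows which features of the model matter. Linearity and the uniform design are used only to compute the mean of the estimator and to bound the moment generating function of demand. Suppose instead that the pairs $(\mathbf x(t),\Delta\mathbf q(t))$ are i.i.d., that $|x_j|\le\rho$ for all $j$, and that for some $v>0$,

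$$\mathbb E\cosh(\theta\,\Delta q_i/\rho)\le e^{\theta^2v/2}\qquad\text{for all }\theta\text{ and }i.$$

The same argument then proves (2) with $a_{ij}$ replaced by $3\,\mathbb E[\Delta q_i\,x_j]/\rho^2$. Under the uniform design, these numbers are the coefficients of the least-squares linear approximation to demand. Subject to the displayed condition, the guarantee thus covers nonlinear demand and noise that depends on prices.

One may also ask what is lost by ignoring the dependence between price and demand. In the linear model, the loss is exactly a factor of two in the constant.

**Proposition 1** (Best constant). *Theorem 1 remains true with 36 replaced by 18, and becomes false with any smaller positive constant.*

The proof is in Appendix C.

## 4 Conclusion

Logarithmic learning in this model has a brief explanation. Under sparsity with bounded effects, or under bounded influence, random price changes move each product's demand by a sub-Gaussian amount whose scale does not grow with the category. Multiplying by a bounded price change keeps it sub-Gaussian, whatever the dependence between the two. Controlling all $n^2$ averages at once then costs a logarithm.

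Our results concern the number of experiments needed for a given structure. Whether a particular category has that structure is an empirical question, for which we refer to Li et al. (2013, Section 4).

## A Proof of Theorem 1

*Proof.* Fix $i$ and $j$. For a single experiment, put

$$S=\frac{\Delta q_i}{\rho},\qquad Y=\frac{x_j}{\rho}\,S.$$

Then $|Y|\le|S|$. Since $\mathbb E x_j^2=\rho^2/3$, and $x_j$ has mean zero and is independent of the other prices and the noise, $\mathbb EY=a_{ij}/3$.

Because $(2m+1)!\ge6^m\,m!$, we have $\mathbb E\,e^{\theta x_\ell/\rho}=\sum_{m\ge0}\theta^{2m}/(2m+1)!\le e^{\theta^2/6}$. The summands of $S=\sum_\ell a_{i\ell}x_\ell/\rho+w_i/\rho$ are independent, so

$$\mathbb E\,e^{\theta S}\le e^{\theta^2v/2}\qquad\text{for all }\theta\in\mathbb R.\tag{4}$$

It follows that, for all $\theta\in\mathbb R$,

$$\mathbb E\,e^{\theta(Y-\mathbb EY)}\ \le\ \mathbb E\,e^{\theta Y}\;\mathbb E\,e^{-\theta Y}\ \le\ (\mathbb E\cosh\theta Y)^2\ \le\ (\mathbb E\cosh\theta S)^2\ \le\ e^{\theta^2v}.\tag{5}$$

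The four steps use, in order, Jensen's inequality, $\alpha\beta\le\big(\frac{\alpha+\beta}2\big)^2$, the bound $|Y|\le|S|$, and (4) at $\pm\theta$.

Now $\hat a_{ij}-a_{ij}=\frac3s\sum_t(Y(t)-\mathbb EY)$, where the $Y(t)$ are independent copies of $Y$. For either sign, Markov's inequality and (5) with $\theta=\epsilon/(6v)$ give

$$\mathbf P\big(\pm(\hat a_{ij}-a_{ij})\ge\epsilon\big)\le e^{-s\theta\epsilon/3+s\theta^2v}=e^{-s\epsilon^2/(36v)}.$$

Summing over the two signs and the $n^2$ pairs $(i,j)$ proves (2). □

## B Proof of Theorem 2

*Proof.* Write $\gamma=k^2\lambda^2\tilde\rho^2/c^2$ and $N=\binom nk$. Let $\varphi$ and $g$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+\gamma)$. For $r^2\le\gamma$, completing the square gives

$$\int_{\mathbb R}\frac{\varphi(z-r)^2}{g(z)}\,dz=\frac{1+\gamma}{\sqrt{1+2\gamma}}\exp\left\{\frac{r^2}{1+2\gamma}\right\}\le1+\gamma.\tag{6}$$

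The inequality holds because $2\gamma/(1+2\gamma)\le\ln(1+2\gamma)$.

For each $k$-element set $T\subseteq\{1,\dots,n\}$, let $\mathbf A_T$ have first row $\lambda\mathbf 1_T$ and all other rows $\lambda\mathbf 1_{\{1,\dots,k\}}$. These $N$ matrices belong to $\mathcal A_{n,k}(\lambda)$.

Condition on the procedure's random seed and on the noise of products $2,\dots,n$. Their joint law does not depend on $T$, and they are independent of the noise of product 1. Put $z_t=\Delta q_1(t)/c$. Since rows $2,\dots,n$ are fixed, induction on $t$ shows that $\mathbf x(t)$ is a function of $z_1,\dots,z_{t-1}$. Likewise, the final estimate is a function of $\mathbf z=(z_1,\dots,z_s)$. None of these functions depends on $T$. Under $\mathbf A_T$, the vector $\mathbf z$ has density

$$p_T(\mathbf z)=\prod_{t=1}^s\varphi(z_t-r_t),\qquad r_t=\frac\lambda c\sum_{j\in T}x_j(t),\qquad r_t^2\le\gamma.$$

Let $G(\mathbf z)=\prod_t g(z_t)$. Integrating over $z_s,z_{s-1},\dots,z_1$ in that order and applying (6) each time, we find $\int p_T^2/G\le(1+\gamma)^s$.

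Let $D_T$ be the set of $\mathbf z$ for which the estimate is uniformly $\epsilon$-accurate for $\mathbf A_T$. These sets are disjoint because $2\epsilon<\lambda$. By the Cauchy-Schwarz inequality,

$$\sum_T\int_{D_T}p_T\le\left(\sum_T\int_{D_T}\frac{p_T^2}{G}\right)^{1/2}\left(\sum_T\int_{D_T}G\right)^{1/2}\le\sqrt{N(1+\gamma)^s}.$$

Averaged over the variables on which we conditioned, the left side is a sum of $N$ success probabilities, each at least $1-\delta$. Hence

$$(1+\gamma)^s\ge(1-\delta)^2N,$$

which is the first inequality in (3). The second follows from $N\ge(n/k)^k$ and $2\log(1-\delta)\ge-\log4\ge-2$. □

## C Proof of Proposition 1

*Proof.* Keep the notation of Appendix A and put $u=x_j/\rho$. For this refinement we return to the decomposition of Li et al. (2013), but treat its terms in succession. We have

$$Y-\mathbb EY=a_{ij}\big(u^2-\tfrac13\big)+uV,\qquad V=S-a_{ij}u,$$

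where $V$ is independent of $u$. Since $|u|\le1$, the calculation behind (4) gives

$$\mathbb E\big[e^{\theta uV}\,\big|\,u\big]\le\exp\big\{\theta^2(v-a_{ij}^2/3)/2\big\}.$$

Hoeffding's lemma (Hoeffding 1963) states that $\mathbb E\,e^{\eta(Z-\mathbb EZ)}\le e^{\eta^2/8}$ for every real $\eta$ and every random variable $Z$ with values in $[0,1]$. Taking $Z=u^2$, we obtain

$$\mathbb E\,e^{\theta(Y-\mathbb EY)}\le\exp\left\{\frac{\theta^2v}2-\frac{\theta^2a_{ij}^2}6+\frac{\theta^2a_{ij}^2}8\right\}\le e^{\theta^2v/2}.$$

The last paragraph of Appendix A, now with $\theta=\epsilon/(3v)$, proves (2) with the constant 18.

For the converse, take $n=s=1$, $\mathbf A=0$, and $w_1\sim\mathcal N(0,c^2)$ with $c>0$. Then $\hat a_{11}=3uS$, where $S\sim\mathcal N(0,v)$ is independent of $u$. For fixed $\kappa\in(0,1)$, as $\epsilon\to\infty$,

$$\mathbf P(|\hat a_{11}|\ge\epsilon)\ge(1-\kappa)\,\mathbf P\left(|S|\ge\frac{\epsilon}{3\kappa}\right)=\exp\left\{-(1+o(1))\frac{\epsilon^2}{18\kappa^2v}\right\}.$$

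Any valid constant is therefore at least $18\kappa^2$. Letting $\kappa\uparrow1$ completes the proof. □
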